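\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage[compact,small]{titlesec}
\usepackage{parskip}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\WLD}{\mathrm{WLD}_p}
\newcommand{\hWLD}{\widehat{\mathrm{WLD}}_{p,n}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\begin{center}
\Large\bf Weighted lens depth: A short proof of consistency and a counterexample to the almost parametric rate
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The weighted lens depth is the lens depth associated with the Fermat distance of power $p$ on a
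$d$-dimensional Riemannian manifold. The main theorem of Cholaquidis, Fraiman, Gamboa and Moreno (2020)
asserts that its plug-in estimator converges at an almost parametric rate. We show that this theorem is
false as stated: for every $d\ge2$ and $p>1$ it fails for the uniform distribution on the sphere.
In the remaining cases, $p=1$ or $d=1$, we prove the asserted rate, and in all cases we prove strong
consistency. The positive results follow from one short bracketing argument. They hold uniformly over
the manifold and need no assumption of positive reach.
\end{abstract}

\section{Introduction}

Since Tukey \cite{tukey}, depth functions have been used to rank points from the centre of a distribution
outwards. The \textit{lens depth} of Liu and Modarres \cite{lm} assigns to $x$ the probability that
$X_1X_2$ is the longest side of the triangle $xX_1X_2$, where $X_1,X_2$ are independent observations.
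It makes sense in any metric space. For its consistency when the metric is known, see \cite{cfm,gnf}.

Cholaquidis, Fraiman, Gamboa and Moreno \cite{cfgm} proposed to measure the sides with the Fermat
distance, which depends on the density of the data and on a power $p\ge1$. The result is the
\textit{weighted lens depth} $\WLD$. Its estimator $\hWLD$ replaces the unknown distance by the cost of a
cheapest path through the sample, a quantity studied in \cite{hn97,hn01,hdh,fbmg,gtlmm}. The construction
has since been used for uncertainty quantification, see \cite{nguyen}.
The main theorem of \cite{cfgm} (Theorem 2; we refer throughout to the arXiv version of November 2020)
concerns a $C^2$ density bounded away from zero, on a manifold satisfying their Condition I: around each point,
geodesic spheres of almost every radius have positive reach. It asserts that, for every $x$,
\begin{equation}\label{claim}
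\beta_n\,|\hWLD(x)-\WLD(x)|\to0\quad\text{a.s.,}\qquad\text{whenever } n/(\beta_n^2\log n)\to\infty .
\end{equation}

We do not prove \eqref{claim} in that generality, because it is false. We determine the pairs $(d,p)$ for
which the theorem holds, and give a simple proof of a corrected statement.
\textbf{Consistency}: The error of the depth is at most a constant times the sum of $\sqrt{\log n/n}$ and the
error of the estimated distance. In particular, it tends to zero uniformly in $x$.
\textbf{Rate}: If $p=1$ or $d=1$, then \eqref{claim} holds, uniformly in $x$ and without Condition I.
\textbf{Counterexample}: If $p>1$ and $d\ge2$, then \eqref{claim} fails at every point of the round sphere
with the uniform distribution. For instance, on $S^3$ it fails with $\beta_n=n^{1/3}$.

The argument in \cite{cfgm} bounds the Hausdorff distance $d_H$ between a true and an estimated lens, and
converts it to a volume by tube formulas for sets of positive reach. Its last step integrates the bound
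$\PP(d_H>\gamma)\le2\exp(-\theta_0n^{1/(d+2p)})$ over $\gamma$ down to $0$, with a single $\theta_0$.
However, both $\theta_0$ and the sample size from which the bound holds depend on $\gamma$, so this step is not
valid. Our proof makes no comparison of sets. Membership in a lens is decided by the sign of one real number, and
it is enough to bound the probability that this number is small. This is the familiar margin argument of
classification theory, see \cite{mt}. As in \cite{cfgm}, the sampling error is handled by Hoeffding's inequality.

The counterexample exploits the fact that the observations near $x$ affect the estimated distances from $x$ to
all other points at once. Adding a few such observations changes the law of the sample only mildly, but moves $x$
into many lenses. This way of proving lower bounds, including the profile of the perturbation when $d=2$, is
borrowed from Chatterjee \cite{chat}; see also \cite{bc}, and \cite{pp,np} for the earlier $\sqrt{\log n}$
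bounds in planar first-passage percolation. Nakajima \cite{naka} resamples near an endpoint to bound the
variance from below in the Euclidean model. We also adapt Kesten's path counting \cite{kesten}, and the ideas of Howard
and Newman \cite{hn97,hn01} that optimal paths are surrounded by empty regions and cannot double back.
The further ingredient needed for the depth is a pigeonhole count of the lenses that narrowly miss $x$.

\subsection{Outline}

Section \ref{s:not} fixes the notation. Section \ref{s:ld} bounds the effect of an inexact distance on the lens
depth. Section \ref{s:wld} applies this bound to $\WLD$, and Section \ref{s:sphere} gives the counterexample.
The proofs are collected in the Appendix.

\section{Notation}\label{s:not}

Let $(M,\rho)$ be a compact metric space, with closed balls $B(x,r)$. Let $X,X_1,X_2,\dots$ be iid points of
$M$, and put $\cX_n=\{X_1,\dots,X_n\}$ and $\varepsilon_n=\sqrt{\log n/n}$. For a bounded symmetric function
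$h$ on $M\times M$, we write
\[
T^h_x(y,z)=h(y,z)-\max\{h(x,y),h(x,z)\}.
\]
The lens depth, and its empirical version computed from $h$, are
\[
\LD(x)=\PP\big(T^\rho_x(X_1,X_2)\ge0\big),\qquad
\widehat{\LD}{}^{\,h}_n(x)=\binom n2^{-1}\#\big\{i<j\le n:\ T^h_x(X_i,X_j)>0\big\}.
\]
The latter does not change when $h$ is multiplied by a positive number. The letter $C$ stands for a constant
that does not depend on $n$ and may change from line to line.

\section{Lens depth with an inexact distance}\label{s:ld}

\begin{proposition}[Stability]\label{p:stab}
Assume that, for some $d,K>0$,
\begin{enumerate}
\item[(i)] $M$ has a $1/n$-net with $O(n^d)$ points;
\item[(ii)] $\PP(|\rho(y,X)-r|\le t)\le Kt$ for all $y\in M$, $r\ge0$ and $t>0$.
\end{enumerate}
Then, almost surely, for all large $n$ and simultaneously for all $h$,
\[
\sup_{x\in M}\big|\widehat{\LD}{}^{\,h}_n(x)-\LD(x)\big|
\le\sqrt{d+3}\;\varepsilon_n+4K\big(\|h-\rho\|_\infty+1/n\big).
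\]
\end{proposition}

In particular, $h$ may depend on the sample in any way.

\section{Weighted lens depth on compact manifolds}\label{s:wld}

\subsection{Basic concepts}

From now on, $(M,g_1)$ is a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary,
and $X$ has a positive $C^2$ density $f$. For $p\ge1$, the Fermat distance $\rho_p$ is the geodesic distance of
$g_p=f^{2(1-p)/d}g_1$, as in equation (6) of \cite{cfgm}. Compactness is implicit in \cite{cfgm}: the
proof there uses it, and it is a hypothesis of Theorem \ref{t:hdh} below.

For a finite set $A\subset M$, let $L_p(y,z;A)$ be the least \textit{cost} $\sum_j\rho_1(y_{j-1},y_j)^p$ of a path
$y=y_0,y_1,\dots,y_k=z$ with vertices in $A\cup\{y,z\}$. Allowing repeated vertices does not change the minimum.
In the notation of Section \ref{s:not}, $\WLD$ is $\LD$ for $\rho=\rho_p$, and $\hWLD$ is
$\widehat{\LD}{}^{\,h}_n$ for $h=L_p(\cdot,\cdot;\cX_n)$.

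The only result on Fermat distances that we quote is the following one, which is also the starting point of
\cite{cfgm}. We do not need it when $p=1$ or $d=1$.

\begin{theorem}[Hwang, Damelin and Hero {\cite[Theorem 1]{hdh}}]\label{t:hdh}
Let $d\ge2$ and $p>1$. There is $\mu=\mu(d,p)>0$ with the following property. Given $b,\epsilon>0$, there is
$\theta_0>0$ such that, for all large $n$,
\[
\PP\Big(\sup_{\rho_1(y,z)\ge b}\Big|\frac{L_p(y,z;\cX_n)}{n^{(1-p)/d}\rho_p(y,z)}-\mu\Big|>\epsilon\Big)
\le\exp\big(-\theta_0n^{1/(d+2p)}\big).
\]
\end{theorem}

If $p=1$ or $d=1$, we put $\mu=\Gamma(p+1)$. In all cases, the error of the estimated distance is
\[
\Delta_n=\|h_n-\rho_p\|_\infty,\qquad\text{where } h_n=\mu^{-1}n^{(p-1)/d}L_p(\cdot,\cdot;\cX_n).
\]

\subsection{Consistency and rate of the estimator}

The first lemma takes the place of Condition I and the tube formulas.

\begin{lemma}\label{l:shell}
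The space $(M,\rho_p)$ and the law of $X$ satisfy (i) and (ii) of Proposition \ref{p:stab}.
\end{lemma}

\begin{lemma}\label{l:dist}
Almost surely, $\Delta_n\to0$. If $p=1$ or $d=1$, then $\Delta_n=O(\varepsilon_n)$ almost surely.
\end{lemma}

\begin{theorem}\label{t:main}
There is a constant $C$ such that, almost surely, for all large $n$,
\begin{equation}\label{upper}
\sup_{x\in M}|\hWLD(x)-\WLD(x)|\le C(\varepsilon_n+\Delta_n).
\end{equation}
The left-hand side tends to $0$ almost surely for all $d\ge1$ and $p\ge1$. If $p=1$ or $d=1$, then
\eqref{claim} holds uniformly in $x\in M$.
\end{theorem}

\section{Failure of the rate on the sphere}\label{s:sphere}

In this section $d\ge2$ and $p>1$. Put
\[
r_n=\sigma_n\,n^{-1/d},\qquad\text{where $\sigma_n=\sqrt{\log n}$ if $d=2$, and $\sigma_n=1$ if $d\ge3$.}
\]

\begin{theorem}\label{t:lower}
Let $M$ be a round sphere of dimension $d$, let $f$ be constant, and let $x\in M$. Then
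\[
\limsup_{n\to\infty}\ r_n^{-1}\,|\hWLD(x)-\WLD(x)|=\infty\quad\text{a.s.}
\]
\end{theorem}

This example meets all the hypotheses of \cite[Theorem 2]{cfgm}. In particular, Condition I holds, because the
boundary of a geodesic ball is a round subsphere or is empty.

\begin{corollary}\label{c:false}
In the setting of Theorem \ref{t:lower}, there is a deterministic sequence $\beta_n\to\infty$ with
$n/(\beta_n^2\log n)\to\infty$ and $\limsup_n\beta_n|\hWLD(x)-\WLD(x)|=\infty$ a.s.
If $d\ge3$, one can take $\beta_n=n^{1/d}$.
\end{corollary}

Theorem \ref{t:lower} rests on two lemmas about a Poisson sample. Rescale the sphere to have volume $n$, which
does not affect the depths. Its radius $\tau$ is then a constant multiple of $n^{1/d}$. Write $|uv|$ for the
geodesic distance, let $\cP$ be a Poisson process of unit intensity, and put $L=L_p(\cdot,\cdot;\cP)$.
The first lemma provides many places where an extra point shortens the way from $x$ to $y$.

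\begin{lemma}\label{l:balls}
There are $\kappa,v_0>0$ and $\lambda\ge1$, depending only on $d$ and $p$, such that the following holds with
probability at least $0.95$. For every $y\in\cP$ there are $k\ge|xy|/\lambda-1$ disjoint balls
$B_1,\dots,B_k$, each of volume at least $v_0$, such that $B_j\subset B(x,2\lambda j)$ and, for every finite set
$\cQ$,
\[
L_p(x,y;\cP\cup\cQ)\le L(x,y)-\kappa\,\#\{j:B_j\cap\cQ\ne\emptyset\}.
\]
In particular, $L(x,y)\ge\kappa(|xy|/\lambda-1)$.
\end{lemma}

The second lemma provides many lenses that narrowly miss $x$.

\begin{lemma}\label{l:ties}
There is $c_1=c_1(d,p)>0$ with the following property. Let $s=s_n\ge1$ satisfy $s=o(n^{1/d})$, and put
$m=c_1s\,n^{1-1/d}$. Call $y\in\cP$ \emph{good} if $|xy|\ge\tau$ and at least $m$ points $z\in\cP$ satisfy
\begin{equation}\label{tie}
L(x,z)<L(x,y)-s<L(y,z)\le L(x,y).
\end{equation}
Then, for all large $n$, with probability at least $0.95$ there are at least $n/4$ good points.
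\end{lemma}

\section{Concluding remarks}

On compact manifolds, Theorem 2 of \cite{cfgm} is true for a given pair $(d,p)$ exactly when $p=1$ or $d=1$.
In the other cases the estimator is still uniformly strongly consistent, but we have not determined its rate.
Theorem \ref{t:lower} gives a lower bound, and \eqref{upper} turns any upper bound on $\Delta_n$ into one for
the depth. Quantitative local estimates for the sample Fermat distance can be found in \cite{gtlmm}.

\section*{Appendix}

\textit{Proof of Proposition \ref{p:stab}}

Let $U_n(x,t)$ be the proportion of pairs $i<j\le n$ with $T^\rho_x(X_i,X_j)\ge t$, and let $G(x,t)$ be its
mean. Put $u=\sqrt{d+3}\,\varepsilon_n$. By Hoeffding's inequality for $U$-statistics \cite{hoeff},
\[
\PP\big(|U_n(x,t)-G(x,t)|>u\big)\le2\exp(-2\lfloor n/2\rfloor u^2)=O(n^{-d-3}).
\]
Also, $U_n=G$ when $|t|$ exceeds the diameter of $M$. By a union bound and the Borel--Cantelli lemma, almost
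surely, for all large $n$, we have $|U_n(x',t)-G(x',t)|\le u$ for all $x'$ in the net and all
$t\in n^{-1}\mathbb Z$.

Given $x$ and $h$, put $\Delta=\|h-\rho\|_\infty$. Choose $x'$ in the net with $\rho(x,x')\le1/n$, and
$t\in n^{-1}\mathbb Z$ with $2\Delta+1/n<t\le2\Delta+2/n$. Both $T^h_x$ and $T^\rho_x$ differ from
$T^\rho_{x'}$ by less than $t$. Hence
\[
U_n(x',t)\le\widehat{\LD}{}^{\,h}_n(x)\le U_n(x',-t),\qquad G(x',t)\le\LD(x)\le G(x',-t),
\]
and the error is at most $u+G(x',-t)-G(x',t)$. Finally, conditioning on $X_1$ and using (ii),
\[
G(x',-t)-G(x',t)\le\PP\big(|T^\rho_{x'}(X_1,X_2)|\le t\big)
\le2\,\PP\big(|\rho(X_1,X_2)-\rho(X_1,x')|\le t\big)\le2Kt.
\]
\QEDB

\textit{Proof of Lemma \ref{l:shell}}

Property (i) holds on any compact Riemannian manifold. For (ii), we work with the metric $g_p$, and denote the
diameter by $D$. Since $g_p$ is $C^2$, its exponential map is $C^1$ on $TM$. By compactness, the Jacobian of
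$\exp_y$ on $\{|v|\le D\}$ is bounded uniformly in $y$. Every $z\in M$ equals $\exp_y(v)$ for some $v$ with
$|v|=\rho_p(y,z)$. So $\{z:|\rho_p(y,z)-r|\le t\}$ lies in the image of the Euclidean shell
$\{v:|v|\le D,\ r-t\le|v|\le r+t\}$, and has volume at most $Ct$. The density of $X$ with respect to this volume
is bounded. \QEDB

\textit{Proof of Lemma \ref{l:dist}}

(a) If $p=1$, then $\Delta_n=0$ by the triangle inequality.

(b) Let $p>1$ and $d\ge2$, and fix a small $b>0$. By Theorem \ref{t:hdh} and the Borel--Cantelli lemma, almost
surely $h_n\to\rho_p$ uniformly on $\{\rho_1\ge b\}$. If $\rho_1(y,z)<b$, choose $w$ with $\rho_1(y,w)=2b$, so
that $b<\rho_1(w,z)<3b$. Joining two optimal paths at $w$ and merging the two steps at $w$ into one gives
$h_n(y,z)\le2^{p-1}(h_n(y,w)+h_n(w,z))$. Hence $\limsup_n\Delta_n\le Cb$ a.s., with $C$ independent of $b$.
Now let $b\to0$.

(c) Let $p>1$ and $d=1$, so that $M$ is a circle. Parametrize it by arc length from a point $X_{(0)}=0$, and let
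$Q$ be the quantile function of $X$. Then $q=Q'=1/(f\circ Q)$ is positive and Lipschitz on $[0,1]$. For each
$n$, the order statistics can be represented as $X_{(k)}=Q(S_k/S_{n+1})$, where $S_k=E_1+\dots+E_k$ and the
$E_j$ are independent standard exponentials. With probability $1-O(n^{-2})$,
\[
\max_{j\le n+1}E_j\le3\log n,\qquad\max_{k\le n+1}|S_k-k|\le Cn\varepsilon_n,\qquad
\max_{k\le n}\Big|\sum_{j\le k}q(j/n)^p(E_j^p-\mu)\Big|\le Cn\varepsilon_n.
\]
Indeed, $\mathbb E E_j^p=\mu$, and truncating $E_j$ at $3\log n$ changes the means by $O(n^{-2})$, so Bernstein's
inequality and a union bound apply. On this event, the mean value theorem gives
$X_{(j)}-X_{(j-1)}=(1+O(\varepsilon_n))\,q(j/n)E_j/n$ uniformly in $j$. Therefore, uniformly in $k$,
\[
\frac{n^{p-1}}{\mu}\sum_{j\le k}(X_{(j)}-X_{(j-1)})^p=\int_0^{k/n}q^p+O(\varepsilon_n)
=\int_0^{X_{(k)}}f^{1-p}+O(\varepsilon_n).
\]
With this normalization, a single gap, or part of one, costs $O((\log n)^p/n)=o(\varepsilon_n)$. So the normalized
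cost of following any arc, stopping at each sample point on it, is its $g_p$-length up to a uniform error
$O(\varepsilon_n)$. Splitting a step at an intermediate point lowers its cost. Thus $h_n(y,z)$ is the smaller of
these costs for the two arcs from $y$ to $z$, while $\rho_p(y,z)$ is the smaller of their $g_p$-lengths. Hence
$\PP(\Delta_n>C\varepsilon_n)=O(n^{-2})$, which is summable. \QEDB

\textit{Proof of Theorem \ref{t:main}}

By Lemma \ref{l:shell}, Proposition \ref{p:stab} applies, and the choice $h=h_n$ gives \eqref{upper}. The other
statements follow from Lemma \ref{l:dist}, since the condition in \eqref{claim} means that
$\beta_n\varepsilon_n\to0$. \QEDB

\textit{Proof of Lemma \ref{l:balls}}

Since $p>1$, we can fix $\eta\in(0,1/6)$ with $\kappa_0=1-2(1/2+\eta)^p>0$. To a step $uv$ of length $\ell$ we
attach the ball of radius $\eta\ell$ centred at its midpoint. This ball has volume at least $c\ell^d$, where
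$c=c(d,p)>0$. Inserting any point of the ball between $u$ and $v$ lowers the cost by at least $\kappa_0\ell^p$.
So the balls of an optimal path contain no point of $\cP$.

These balls are also disjoint. Let $uv$ and $u'v'$ be two steps of an optimal path, in this order, with lengths
$\ell,\ell'$ and midpoints $o,o'$. Reversing the path if necessary, assume $\ell\ge\ell'$. We have
$|uu'|\ge\ell$ and $|uv'|\ge\ell$, since otherwise a direct jump from $u$ would be cheaper. The sphere has
nonnegative curvature, so Toponogov's comparison of medians gives
\[
|uo'|^2\ge\tfrac12|uu'|^2+\tfrac12|uv'|^2-\tfrac14\ell'^2\ge\tfrac34\ell^2 .
\]
Hence $|oo'|\ge(\sqrt3-1)\ell/2>\ell/3>\eta(\ell+\ell')$.

Choose $\delta>0$ small, and then $\lambda\ge3$ large, so that
\[
\int_{\mathbb R^d}\exp\big(|v|-c|v|^d-\lambda\mathbf 1_{\{|v|\ge\delta\}}\big)\,dv\le\tfrac12 .
\]
By polar coordinates, the corresponding integral over the sphere is no larger. Call a step \textit{long} if its
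length is at least $\delta$. Give a path the weight $\exp(\text{total length}-\lambda\cdot\#\text{long steps})$.
Let $Z$ be the total weight of the paths $x,y_1,\dots,y_i$, $i\ge1$, through distinct points of $\cP$, whose balls
are disjoint and contain no point of $\cP$. Disjoint balls attached to steps of lengths $\ell_1,\dots,\ell_i$ are
all empty with probability at most $\prod_je^{-c\ell_j^d}$. The multivariate Mecke formula
\cite[Theorem 4.4]{lp} bounds $\mathbb EZ$ by the sum over $i$ of the integrals, in $y_1,\dots,y_i$, of the weight
times this product. Thus $\mathbb EZ\le\sum_{i\ge1}2^{-i}=1$, and $Z\le e^\lambda$ with probability at least
$1-e^{-3}>0.95$. On this event, every optimal path from $x$ to a point of $\cP$ satisfies
\begin{equation}\label{long}
\text{total length}\le\lambda\,(1+\#\text{long steps}).
\end{equation}

Given $y\in\cP$, let $B_1,\dots,B_k$ be the balls of the successive long steps of an optimal path from $x$ to $y$.
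By \eqref{long}, $k\ge|xy|/\lambda-1$. The initial segment that ends with the $j$th long step is also optimal, so
\eqref{long} gives $B_j\subset B(x,\lambda(1+j))\subset B(x,2\lambda j)$. The lemma follows with $v_0=c\delta^d$
and $\kappa=\kappa_0\delta^p$. For its last assertion, take a set $\cQ$ that meets every $B_j$. \QEDB

\textit{Proof of Lemma \ref{l:ties}}

By rotation invariance, we may take $x$ uniformly distributed and independent of $\cP$. Given their number, the
points of $\cP^+=\cP\cup\{x\}$ are then exchangeable. Put $L^+=L_p(\cdot,\cdot;\cP^+)$, and partition the
sphere into cells of diameter at most $\tau/2$, whose number depends only on $d$.

For $y\in\cP^+$, sort the points $z\in\cP^+\setminus\{y\}$ with $L^+(y,z)\le4\mu\tau$ into classes, according to
the cell of $z$ and the integer $\lfloor L^+(y,z)/s\rfloor$. For large $n$ there are at most $C_0n^{1/d}/s$
classes, where $C_0=C_0(d,p)$. Put $c_1=1/(200C_0)$. Call a sorted point $z$ \textit{exceptional for $y$} if
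fewer than $m$ other members $z'$ of its class satisfy $L^+(y,z')\le L^+(y,z)$. A class has at most $m+1\le2m$
exceptional members, so at most $n/100$ points are exceptional for any given $y$. By exchangeability, the expected
number of $y$ for which $x$ is exceptional is at most $n/100$. By Markov's inequality, this number is at most
$n/4$ with probability at least $0.96$.

By Lemma \ref{l:dist} and scaling, $\sup_{u,v}\big|L(u,v)-\mu|uv|\big|\le\mu\tau/10$ with probability tending to
$1$. Also, with probability tending to $1$, at least $n/2$ points $y\in\cP$ have $|xy|\ge\tau$, because
$B(x,\tau)$ is a fixed fraction of the sphere smaller than one half. On the intersection of these three events,
there are at least $n/4$ points $y$ with $|xy|\ge\tau$ for which $x$ is not exceptional.

Each such $y$ is good. Indeed, $L^+(y,x)=L(x,y)\le(\pi+0.1)\mu\tau$, so $x$ is sorted. Hence at least $m$
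points $z\in\cP$ in the cell of $x$ satisfy $L(x,y)-s<L^+(y,z)\le L(x,y)$. A path from $y$ to $z$ through $x$ costs
more than $L(x,y)$, so $L^+(y,z)=L(y,z)$. Finally, $L(x,z)\le0.6\mu\tau<0.9\mu\tau-s\le L(x,y)-s$ for large $n$.
\QEDB

\textit{Proof of Theorem \ref{t:lower}}

For a finite set $A$, let $H(A)$ be the number of unordered pairs $\{y,z\}\subset A$ with $T^h_x(y,z)>0$, where
$h=L_p(\cdot,\cdot;A)$. Put $W(A)=H(A)/\binom{\#A}2$, so that $\hWLD(x)=W(\cX_n)$.

The upper limit in the statement is unchanged by finite permutations of the sample. By the Hewitt--Savage
zero--one law, it is almost surely constant. Suppose that it is smaller than some finite $A_0$. Taking an
independent Poisson sample size with mean $n$, and rescaling, we get
\begin{equation}\label{conc}
\PP\big(|W(\cP)-\WLD(x)|>A_0r_n\big)\to0 .
\end{equation}

\textit{Step 1: Adding points near $x$.} Let $R=n^{1/(4pd)}$, and let $a>0$ be a constant to be chosen in Step 2.
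Let $\cQ$ be a Poisson process, independent of $\cP$, with intensity
\[
\varphi(v)=a\,\sigma_n^{-1}(1+|xv|)^{1-d}\,\mathbf 1_{\{|xv|\le R\}} .
\]
Put $\cP'=\cP\cup\cQ$ and $L'=L_p(\cdot,\cdot;\cP')\le L$. The law of $\cP'$ has density
$e^{-\int\varphi}\prod_{v\in\cP}(1+\varphi(v))$ with respect to that of $\cP$. The second moment of this density
is $\exp\int\varphi^2$, and
\[
\int\varphi^2\le Ca^2\sigma_n^{-2}\int_0^R(1+r)^{1-d}\,dr\le Ca^2 .
\]
By the Cauchy--Schwarz inequality, \eqref{conc} also holds for $\cP'$. Hence, for each fixed $a$,
\begin{equation}\label{small}
\PP\big(W(\cP')-W(\cP)>2A_0r_n\big)\to0 .
\end{equation}

\textit{Step 2: Many distances from $x$ decrease.} Put $s=\sigma_n\max\{1,20A_0/c_1\}$, so that
$m\ge20A_0nr_n$ in Lemma \ref{l:ties}. For large $n$, the event $\mathcal E$ on which the conclusions of
Lemmas \ref{l:balls} and \ref{l:ties} both hold has probability at least $0.9$. Condition on a configuration $\cP$
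in $\mathcal E$, and let $y$ be good. As $|xy|\ge\tau$ and $R=o(\tau)$, Lemma \ref{l:balls} provides at least
$R/(2\lambda)$ balls. They are disjoint, so $\cQ$ meets them independently. With $c_2=v_0(3\lambda)^{1-d}$, the
expected number of balls that it meets is at least
\[
\Sigma_n=\sum_{1\le j\le R/(2\lambda)}\big(1-\exp(-c_2a\,j^{1-d}/\sigma_n)\big).
\]
As $n\to\infty$, the ratio $\Sigma_n/\sigma_n$ tends to $c_2a/(8p)$ if $d=2$, and to
$\sum_{j\ge1}(1-\exp(-c_2aj^{1-d}))$ if $d\ge3$. Both limits tend to infinity with $a$. Fix $a$ such that
$\Sigma_n\ge\max\{8,2s/\kappa\}$ for large $n$. The variance of the number of balls met is at most its mean. So, by
Chebyshev's inequality, with conditional probability at least $1/2$ this number is at least $s/\kappa$, and then
\begin{equation}\label{gain}
L'(x,y)\le L(x,y)-s .
\end{equation}
The proportion of good points that satisfy \eqref{gain} thus has conditional mean at least $1/2$, so it is at
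least $1/4$ with conditional probability at least $1/3$. We obtain an event $\mathcal E'\subset\mathcal E$, of
probability at least $0.3$, on which at least $n/16$ good points satisfy \eqref{gain}.

Now consider the pairs $\{y,z\}\subset\cP$ with
\begin{equation}\label{mixed}
L(y,z)>\max\{L'(x,y),L'(x,z)\}.
\end{equation}
They include all pairs counted by $H(\cP)$. They also include the pairs satisfying both \eqref{tie} and
\eqref{gain}. These are not counted by $H(\cP)$, and \eqref{tie} cannot hold for both orderings of a pair. So, on
$\mathcal E'$, at least $H(\cP)+nm/16$ pairs satisfy \eqref{mixed}.

\textit{Step 3: Few of these pairs are lost.} Call $z\in\cP$ \textit{near} if $L(x,z)\le(3R)^p$. We claim that a
pair satisfying \eqref{mixed}, with neither point near, is counted by $H(\cP')$. This is clear if
$L'(y,z)=L(y,z)$. Otherwise, an optimal path from $y$ to $z$ in $\cP'$ visits $\cQ$. Let $w$ be its last vertex in
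$\cQ$. If $L'(w,z)\le R^p$, then the next vertex lies within $R$ of $w$, hence within $2R$ of $x$. This gives
$L(x,z)\le(2R)^p+R^p\le(3R)^p$, which is excluded. Therefore $L'(w,z)>R^p\ge|wx|^p$, and
\[
L'(y,z)=L'(y,w)+L'(w,z)>L'(y,w)+|wx|^p\ge L'(y,x).
\]
Exchanging $y$ and $z$ gives $L'(y,z)>L'(z,x)$, which proves the claim.

On $\mathcal E$, the last assertion of Lemma \ref{l:balls} places all near points in $B(x,CR^p)$. Since
$R^{pd}=n^{1/4}$, both the number of points of $\cP$ in this ball and $\#\cQ$ are $O_\PP(n^{1/4})$. Also,
$\#\cP/n\to1$ in probability. Thus, on $\mathcal E'$, we have $H(\cP')\ge H(\cP)+nm/16-O_\PP(n^{5/4})$, and
\[
W(\cP')-W(\cP)\ge(1-o_\PP(1))\frac m{8n}-O_\PP(n^{-3/4})\ge\big(\tfrac52-o_\PP(1)\big)A_0r_n ,
\]
because $n^{-3/4}=o(r_n)$. As $\PP(\mathcal E')\ge0.3$, this contradicts \eqref{small}. \QEDB

\textit{Proof of Corollary \ref{c:false}}

If $d\ge3$, then $\beta_n=1/r_n=n^{1/d}$ satisfies $n/(\beta_n^2\log n)=n^{1-2/d}/\log n\to\infty$.
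If $d=2$, then $r_n=\varepsilon_n$. Write $e_n=|\hWLD(x)-\WLD(x)|$. By Theorem \ref{t:lower}, we can choose
integers $n_1<n_2<\cdots$, with $n_k\ge2^k$, such that
\[
\PP\Big(\max_{n_k\le n<n_{k+1}}e_n/\varepsilon_n>k^2\Big)\ge1-2^{-k}.
\]
Put $\beta_n=1/(k\varepsilon_n)$ for $n_k\le n<n_{k+1}$. Then $\beta_n\to\infty$ and
$n/(\beta_n^2\log n)=k^2\to\infty$. By the Borel--Cantelli lemma, $\limsup_n\beta_ne_n=\infty$ a.s. \QEDB

\end{document}
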